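# Equisigned PCA with Unknown Noise Covariance: An Algorithm and a Sharp Low-Degree Threshold in the Rank-1 Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise covariance is unknown and unrestricted, a generic rank-one signal cannot be recovered at any signal-to-noise ratio (SNR). We show that recovery becomes possible when the right singular vector $v$ is equisigned, and we locate the transition. For a $p\times n$ data matrix with independent, centered Gaussian noise columns and $p/n\to c\in(0,1)$, the critical whitened eigen-SNR is

$$\lambda_{crit}=\frac{\sqrt c}{\sqrt{(e-1)(1-c)}-\sqrt c}\qquad\text{if } c<1-1/e,$$

and it is infinite otherwise. Above $\lambda_{crit}$, a tuning-free polynomial-time algorithm has nonvanishing correlation with every equisigned unit vector $v$. If $\|v\|_1=o(\sqrt n)$, it is consistent, and it selects coordinates of the left singular vector at the level of a matched filter that knows $v$. Below $\lambda_{crit}$, we construct instances on which all polynomials of degree $o(n^{1/6})$ fail. Any estimator that succeeded below $\lambda_{crit}$ for all covariances and all left singular vectors would solve these instances. We obtain the corresponding threshold when some columns are known to contain only noise. As a by-product, a nonnegative $o(n)$-sparse vector planted in a random subspace of dimension $cn$ can be estimated consistently in polynomial time for every $c<1-1/e$.

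## 1. Introduction

In white noise, the singular value decomposition (SVD) finds a rank-one signal only when the eigen-SNR exceeds $\sqrt{p/n}$ [2]. In colored noise of unknown covariance it has no guarantee at all, since the leading singular vector may belong to the noise. The classical remedy is to whiten with separate noise-only samples. Nadakuditi and Silverstein [3] found the phase transition of this method. It requires more than $p$ such samples, and they left open what can be done with fewer.

Prasadan, Nadakuditi and Paul [1] studied signals whose right singular vector is *equisigned*, meaning that its nonzero entries share one sign. Intensities, concentrations and counts have this property. They asked how much the property is worth, and proposed row-sum statistics that exploit it in white noise of known variance. They mention certain non-identity covariances as a possible extension. Here we remove all assumptions on the covariance and ask whether the sign constraint can replace the noise-only samples.

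Earlier work on nonnegative signals shows a gain by a constant factor in white noise. Montanari and Richard [5] analyzed PCA constrained to the nonnegative orthant. For a planted submatrix with equal entries, message passing improves on the spectral threshold by a factor $e$ [6, 7], and Sohn and Wein [9] proved a matching low-degree lower bound. Recent work proves the low-degree optimality of message passing for fixed priors in the spiked Wigner model [10, 11]. All of these results assume a known noise distribution.

A natural comparison is with *finding a sparse vector in a random subspace* [12, 13, 14], which is the infinite-SNR limit of our problem. For signed vectors in a subspace of dimension proportional to $n$, Mao and Wein [14] give low-degree evidence of hardness once there are more than about $\sqrt n$ nonzero entries. For nonnegative $o(n)$-sparse vectors, Wendel's theorem [15] shows that the planted vector spans the only nonnegative ray of the subspace when $c<1/2$, so that linear programming finds it. This argument fails when $c>1/2$. It also fails at finite SNR, where $v$ does not lie in the subspace.

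The main contribution of this paper is the exact location of the transition at finite SNR, with or without noise-only samples. The upper bound holds for deterministic equisigned vectors of any shape. The lower bound is in the low-degree framework of Schramm and Wein [8], and it concerns the worst case over the signal and the covariance. Such a bound is evidence of computational hardness, not a proof of it.

Our proofs use several existing ideas.

- The exponential nonlinearity followed by a spectral clean-up comes from [6, 7]. We show that a single exponential serves all equisigned vectors.
- The subtraction of its linear part comes from orthogonal approximate message passing [16], and the conditioning argument from the theory of such methods [17, 18]. We carry out the argument in a weighted norm, because our signals occupy a vanishing fraction of the coordinates.
- Hiding a vector with a negative spike follows [20], and our dual certificate starts from that of [9]. We extend the certificate to negative spikes, which are not of signal-plus-noise form.
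- The reduction to invariant estimators is an asymptotic version of the Hunt–Stein argument for the triangular group [21].

Section 2 states the model, Section 3 the algorithm, and Section 4 the results. Section 5 explains the threshold geometrically and compares it with spectral thresholds. Section 6 concludes. The proofs are in the appendices.

## 2. Problem Formulation

We observe the $p\times n$ matrix

$$X=\theta uv^T+\Sigma^{1/2}G. \tag{1}$$

The entries of $G$ are i.i.d. $\mathcal N(0,1/n)$. The scalar $\theta$, the unit vectors $u$ and $v$, and the positive definite matrix $\Sigma$ are deterministic and unknown, and they may depend on $n$. The vector $v$ is equisigned, and without loss of generality $v\ge0$.

We are given a set $J\subseteq[n]$ that contains the support of $v$. The columns outside $J$ are noise-only samples. The case of main interest is $J=[n]$, where there are none. Throughout,

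$$c_n=p/n\to c\in(0,1),\qquad \phi_n=|J|/n\to\phi\in(0,1]. \tag{2}$$

The eigen-SNR is $\lambda_n=\theta^2u^T\Sigma^{-1}u$. When $\lambda_n\to\lambda\in(0,\infty]$, we put

$$\tau=\frac{\lambda}{1+\lambda},\qquad \mu=\tau\sqrt{\frac{1-c}{c}},$$

with $\tau=1$ if $\lambda=\infty$.

We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, and $\|\cdot\|$ for the Euclidean or operator norm. "With high probability" means with probability tending to one.

### 2.1 Motivation: Breakdown without Sign Information

If $X$ follows (1), then so does $TX$ for every invertible $T$, with the same $v$ and $\lambda_n$. The only feature of $X$ that survives all such changes is its row space. We represent it by the projection

$$P=X^T(XX^T)^{-1}X .$$

Suppose that $J=[n]$, that the sign constraint is dropped, and that $v$ is uniform on the sphere. Given $P$, the law of $v$ is invariant under separate rotations of the range and the kernel of $P$. Any unit vector $\widehat v$ computed from $P$ therefore satisfies

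$$\mathbb E\langle\widehat v,v\rangle^2\le 1/\min(p,n-p),$$

however large $\lambda_n$ is. By Theorem 3 below, no other estimator can succeed uniformly in the parameters either.

### 2.2 Problem Statement

We seek the smallest eigen-SNR at which an efficient estimator has nonvanishing correlation with $v$, for all equisigned $v$ and all $u$ and $\Sigma$. The value that emerges is

$$\lambda_{crit}=\begin{cases}\left[\sqrt{(1/c-1)(e/\phi-1)}-1\right]^{-1}&\text{if } c<1-\phi/e,\\[2pt] \infty&\text{otherwise.}\end{cases} \tag{3}$$

Equivalently, $\lambda>\lambda_{crit}$ if and only if $\mu^2(e/\phi-1)>1$.

## 3. Proposed Algorithm

The algorithm uses the standardized projection

$$M=\frac{P-c_nI}{\sqrt{c_n(1-c_n)}}.$$

For a truncation level $b\ge1$, define

$$f_b(y)=e^{\min(y,b)-1/2},\qquad m_b=\mathbb E[Zf_b(Z)]=\Phi(b-1),\qquad \nu_b^2=\phi_n\mathbb Ef_b(Z)^2-\phi_n^2m_b^2 .$$

The nonlinearity and the penalty are

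$$\psi_b(h)_j=\frac{\mathbf 1_{j\in J}\,f_b(h_j)-\phi_nm_bh_j}{\nu_b},\qquad \operatorname{pen}(\eta)=4\sqrt{\eta\log(25/\eta)} .$$

For $S\subseteq[n]$, let $\operatorname{eig}(S)$ be a leading unit eigenvector of the principal submatrix $P_{SS}$, padded with zeros.

**Algorithm 1** (Screening and estimation from the row space)

1. For each integer $1\le b\le\log n$, start from $x_0=\mathbf 1_J/\sqrt{\phi_n}$ and compute
$$h_t=Mx_{t-1},\qquad x_t=\psi_b(h_t),\qquad 1\le t\le\log n .$$
Let $\mathcal H$ consist of all these vectors $h_t$ and the diagonal of $P$.
2. For each $h\in\mathcal H$ and each $k=\lceil2^{-i}n\rceil$ with $1\le i\le\log_2n$:
   - let $S$ index the $k$ largest entries of $h$;
   - let $S'$ index the $k$ entries of $M\operatorname{eig}(S)$ that are largest in magnitude;
   - record the candidate $y=\operatorname{eig}(S')$ with score $y^TPy-\operatorname{pen}(k/n)$.
3. Return the candidate $\widehat v$ with the highest score.

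The passage from $S$ to $S'$ is one step of the truncated power method [19].

### 3.1 Computational Complexity

Step 1 uses $O(\log^2n)$ matrix-vector products. Step 2 solves $O(\log^3n)$ eigenvector problems of size at most $n$. The only inputs are $X$ and $J$.

## 4. Main Results

**Theorem 1.** *Assume (1) and (2), and let $\lambda_n\to\lambda\in(\lambda_{crit},\infty]$.*

*(a) For every sequence of equisigned $v$ with $\|v\|_1=o(\sqrt n)$, we have $|\langle\widehat v,v\rangle|\to1$ in probability.*

*(b) Let $\widetilde v$ be the unit vector proportional to $(|\widehat v_j|+n^{-1/2})_{j\le n}$. Then*
$$\liminf_{n\to\infty}\ \inf_v\ \mathbb E\langle\widetilde v,v\rangle>0,$$
*where the infimum is over all nonnegative unit vectors supported in $J$.*

The proof is in Appendix A. The condition in (a) includes every vector with $o(n)$ nonzero entries. It describes exactly the equisigned vectors that are asymptotically orthogonal to the constant vector, which is the direction used by a row sum.

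### 4.1 Smallest Detectable Coordinate

Let $X_i$ be row $i$ of $X$. For a fixed $\epsilon>0$, select the coordinates

$$\widehat I=\Big\{i:\ \sqrt n\,|X_i\widehat v|>\sqrt{2(1+\epsilon)\log p}\ \big\|X_i(I-\widehat v\widehat v^T)\big\|\Big\}.$$

**Corollary 1.** *In the setting of Theorem 1(a), suppose $\lambda<\infty$. There are a vector $z\sim\mathcal N(0,I_p)$ and scalars $\kappa_1,\kappa_2\to1$ in probability such that*

$$\operatorname{sign}(\langle\widehat v,v\rangle)\,X\widehat v=\kappa_1\theta u+\kappa_2\Sigma^{1/2}z/\sqrt n . \tag{4}$$

*With high probability, $\widehat I$ contains no index with $u_i=0$. Moreover, $\mathbb P(i\in\widehat I)\to1$ uniformly over the indices with*

$$|\theta u_i|\ge(1+\epsilon)\sqrt{2\Sigma_{ii}\log p/n}.$$

With $\kappa_1=\kappa_2=1$, the right side of (4) is the law of the oracle statistic $Xv$. For comparison, in white noise of level $\sigma$, the sum and $\ell_2$ statistics of [1] detect coordinates of order $\sigma\sqrt{\log p}/\|v\|_1$ and $\sigma\sqrt{\log p}/n^{1/4}$. Both levels are of larger order than ours when $\|v\|_1=o(\sqrt n)$, although those methods do not require $\lambda>\lambda_{crit}$.

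### 4.2 Planted Vectors

**Corollary 2.** *Let $v\ge0$ be a unit vector with $\|v\|_1=o(\sqrt n)$. Let $P$ project onto the span of $v$ and $p-1$ independent standard Gaussian vectors. If $p/n\to c\in(0,1-1/e)$, then Algorithm 1 with $J=[n]$ satisfies $|\langle\widehat v,v\rangle|\to1$ in probability.*

### 4.3 A Matching Lower Bound

Exhaustive search is consistent for every $\lambda>0$ when $\|v\|_1=o(\sqrt n)$ (Appendix A.4). Any obstruction below $\lambda_{crit}$ must therefore be computational.

Polynomials in $X$ are a poor model of computation here, since $\Sigma$ can be scaled arbitrarily. We instead give the estimator a Gaussian basis of the orthogonal complement of the row space.

Fix $0<\lambda_0<\lambda_1<\lambda_{crit}$ and put $\tau_1=\lambda_1/(1+\lambda_1)$. Fix $\eta>0$ so small that

$$\frac{\tau_1c}{2\eta+(1-\tau_1)c}>\lambda_0 .$$

Let $\rho=n^{-r}$ for a fixed $r\in(0,1/2)$. The hard instance is generated as follows.

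1. Draw independent $\zeta_j\sim\text{Bernoulli}(\rho)$ for $j\in J$, and set $\zeta_j=0$ otherwise. Draw $g\sim\mathcal N(0,I_n)$ and put
$$a=A\zeta+Bg,\qquad A^2=\frac{\tau_1}{\phi_n\rho},\qquad B^2=1-\tau_1 .$$
Condition on the high-probability event $\mathcal G=\{\|a\|^2\le(1+\eta/2)n\}$.
2. Draw $s$ uniformly from $[1+\eta,1+2\eta]$, and put $\Lambda=I-aa^T/(sn)$.
3. Let $Y$ have $n-p$ independent $\mathcal N(0,\Lambda)$ rows.

**Theorem 2.** *Assume (2).*

*(a) There is a random instance of (1), with $v=\zeta/\|\zeta\|$ and with $\lambda_n\in[\lambda_0,\lambda_1]$ with high probability, such that the total variation distance between $(\zeta,\ker Y)$ and $(\zeta,\operatorname{rowspace}X)$ tends to zero.*

*(b) Let $D=o(\min\{\rho^{-1/2},\rho\sqrt n\})$. For large $n$, every $\mathbb R^n$-valued polynomial $f$ of degree at most $D$ satisfies*

$$\big|\mathbb E\langle f(Y),\zeta\rangle\big|\le C\sqrt\rho\,\big(\mathbb E\|f(Y)\|^2\,\mathbb E\|\zeta\|^2\big)^{1/2},$$

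*where $C$ does not depend on $n$ or $f$. For $\rho=n^{-1/3}$, this covers all $D=o(n^{1/6})$.*

The proof is in Appendix B. The constant vector $\mathbf 1_J$ already has correlation of order $\sqrt\rho$ with $\zeta$, so these polynomials gain at most a constant factor over ignoring the data. If $c\ge1-\phi/e$, the theorem applies at arbitrarily large finite SNR.

Lattice methods outperform low-degree polynomials on some noiseless planted vector problems [24]. In our instances, every entry of the planted vector $a$ carries Gaussian noise of constant variance.

### 4.4 General Estimators

Theorem 2 describes estimators that use only the row space. The next result shows that other estimators can do no better in the worst case.

**Theorem 3.** *Assume (2). Let $\mathcal V_n$ be any sets of unit vectors, not necessarily equisigned, and fix $\lambda_-,\delta>0$. Suppose that a unit-norm estimator $\mathcal A$ satisfies*

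$$\mathbb P\big(|\langle\mathcal A(X),v\rangle|\ge\delta\big)\to1$$

*uniformly over $v\in\mathcal V_n$ and all $(\theta,u,\Sigma)$ with $\lambda_n\ge\lambda_-$. Then a randomized estimator that sees only the row space has the same property, uniformly for $\lambda_n$ in compact subsets of $(\lambda_-,\infty)$. It uses one call to $\mathcal A$ and polynomially many real arithmetic operations.*

The proof is in Appendix C. In particular, an efficient estimator that met the guarantee of Theorem 1(a) for all $\lambda_n\ge\lambda_-$, with $\lambda_-<\lambda_{crit}$, would efficiently recover $\zeta$ from $Y$ for any $\lambda_0\in(\lambda_-,\lambda_{crit})$.

The reduction produces dense $u$ and ill-conditioned $\Sigma$. It does not exclude further gains from knowing that $u$ is sparse or that $\Sigma$ is well conditioned.

## 5. A geometric view: where does the threshold come from?

This section is informal. Take $J=[n]$.

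Multiplying a fresh direction $x$ of norm $\sqrt n$ by $M$ returns approximately $\mu\langle v,x\rangle v$ plus standard Gaussian noise. Multiplying again adds nothing, since $M^2$ is a combination of $I$ and $M$. Only the part of a nonlinearity that is orthogonal to its argument yields a fresh direction.

For the exponential, that part is $\psi(y)=(e^{y-1/2}-y)/\sqrt{e-1}$. It satisfies $\mathbb E\psi(Z)^2=1$ and

$$\mathbb E\psi(x+Z)=\frac{e^x-x}{\sqrt{e-1}}\ge\sqrt{e-1}\;x .$$

Because $v\ge0$, this inequality can be summed against the entries of $v$, whatever their sizes. Each round thus multiplies the signal by at least $\mu\sqrt{e-1}$, and the threshold is where this factor equals one.

Replacing $e$ by $1$ in (3) gives, in our normalization, the threshold of the sample generalized eigenvalues [3, 4]. That threshold is finite only when $c<1-\phi$. With no noise-only samples, $\lambda_{crit}$ is below even the known-covariance SVD threshold $\sqrt c$ when $c<(1-2/e)^2\approx0.07$.

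**Table 1.** Critical eigen-SNR.

| Method | $c=0.01$ | $0.1$ | $0.25$ | $0.5$ | $0.75$ |
|---|---|---|---|---|---|
| SVD, known $\Sigma$, $\phi=1$ | 0.100 | 0.316 | 0.500 | 0.707 | 0.866 |
| Algorithm 1, $\phi=1$ | 0.083 | 0.341 | 0.787 | 3.22 | $\infty$ |
| Generalized eigenvalues, $\phi=1/2$ | 0.112 | 0.500 | 1.37 | $\infty$ | $\infty$ |
| Algorithm 1, $\phi=1/2$ | 0.050 | 0.188 | 0.378 | 0.904 | 4.63 |

## 6. Conclusions

We have shown that an equisigned right singular vector allows efficient recovery in Gaussian noise of arbitrary unknown covariance, provided the eigen-SNR exceeds (3). In the worst case, this threshold is sharp for low-degree polynomials.

The analysis uses the Gaussian law of the noise through rotational invariance. It also uses the fact that the noise mean is known, since the iteration starts from a constant vector. Non-Gaussian noise, unknown backgrounds and higher ranks remain open.

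## Appendix A. Proof of Theorem 1

Write $L=\|v\|_1$ and $\Delta=\tau(1-c)$.

### A.1 The Row Space

The proof uses only two properties of the rank-$p$ projection $P$:

- **(P1)** Its law is invariant under conjugation by orthogonal maps that fix $v$.
- **(P2)** $v^TPv\to c+\Delta$ in probability. Equivalently, $v^TMv\to\mu$.

Property (P1) follows from the rotational invariance of $G$.

For (P2), whitening does not change $P$, so take $\Sigma=I$. Put $y=\sqrt nXv$ and $W=nX(I-vv^T)X^T$. Then $W$ is Wishart with $n-1$ degrees of freedom and is independent of $y$. Also $v^TPv=y^TW^{-1}y/(1+y^TW^{-1}y)$. The ratio $\|y\|^2/y^TW^{-1}y$ is $\chi^2_{n-p}$ and independent of $y$ [22, Thm. 3.2.12]. Hence

$$v^TPv\overset d=\frac{\chi_p^2(n\lambda_n)}{\chi_p^2(n\lambda_n)+\chi^2_{n-p}}, \tag{5}$$

with independent noncentral and central chi-squared variables. This gives (P2).

**Lemma 1.** *Let $E=P-c_nI-\Delta vv^T$. Simultaneously for all nonempty $S\subseteq[n]$,*
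$$\|E_{SS}\|\le\operatorname{pen}(|S|/n)+o_P(1).$$

*Proof.* By (P1), we may condition on $P$ and conjugate it by a Haar rotation that fixes $v$. Let $x$ be a unit vector with $\langle x,v\rangle=\beta$, and let $q=v^TPv$. Then $x^TPx$ is a function of a uniform unit vector in $v^\perp$. This function is 1-Lipschitz, because $\|P-I/2\|=1/2$. Its mean is

$$\beta^2q+(1-\beta^2)\frac{p-q}{n-1}=c_n+\Delta\beta^2+o_P(1),$$

uniformly in $x$. By concentration on the sphere [23], a deviation of $t$ from the mean has probability at most $2e^{-nt^2/4}$ for large $n$.

Take a $1/4$-net of the unit sphere of each $k$-element support. These nets have at most $\binom nk9^k\le(25n/k)^k$ points in total. Apply a union bound over these points and over $k$, with $t^2=4[k\log(25n/k)+2\log n]/n$. The lemma follows, since the norm of a symmetric matrix is at most twice its largest absolute quadratic form on a $1/4$-net. ∎

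### A.2 The Iterates

Define the norm

$$\|x\|_*=\frac{\|x\|}{\sqrt n}+\frac1L\sum_jv_j|x_j| ,$$

and write $o_*$ for a random vector whose norm $\|\cdot\|_*$ is $o_P(1)$. We have $\|Lv\|_*\le2$ and $|\langle v,x\rangle|\le L\|x\|_*$. A standard Gaussian vector has norm $O_P(1)$. For fixed $b$, the map $\psi_b$ is Lipschitz in this norm.

Fix $b$, put $F(x)=\mathbb Ef_b(x+Z)$, and define

$$\gamma_1=\frac\mu{\sqrt\phi},\qquad \gamma_{t+1}=\frac{\mu}{\nu_b}\Big[\sum_j\frac{v_j}LF(\gamma_tLv_j)-\phi_nm_b\gamma_t\Big]. \tag{6}$$

For each fixed $t$, the deterministic number $\gamma_t$ is bounded in $n$.

**Lemma 2.** *Suppose $L\to\infty$ and $L=o(\sqrt n)$. For each fixed $t$ there is, on an enlarged probability space, a vector $g_t\sim\mathcal N(0,I_n)$ with*
$$h_t=\gamma_tLv+g_t+o_* .$$

*Proof.* We prove the following by induction on $t\ge0$. For $1\le s\le t$,

$$h_s=\mu\langle v,x_{s-1}\rangle v+g_s+o_*,\qquad \mu\langle v,x_{s-1}\rangle/L=\gamma_s+o_P(1). \tag{7}$$

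Moreover, the rows of $[g_1,\dots,g_t]$ are i.i.d. $\mathcal N(0,C_t)$. Here $C_t$ is the limit in probability of the Gram matrix of $x_0/\sqrt n,\dots,x_{t-1}/\sqrt n$, and it is nonsingular with unit diagonal. The case $t=0$ is empty.

*Step 1: the next query.* For $1\le s\le t$ we have $x_s=\psi_b(\gamma_sLv+g_s)+o_*$. The weights $v_j/L$ have sum of squares $L^{-2}\to0$. Chebyshev's inequality therefore gives the second part of (7) for $s=t+1$. For $t=0$, that part is immediate.

Since $L=o(\sqrt n)$, the signal does not affect normalized inner products. The normalized Gram matrix of $h_1,\dots,h_t,x_0,\dots,x_t$ thus converges to that of the random variables $Z_1,\dots,Z_t,U_0,\dots,U_t$, where

$$(Z_s)_{s\le t}\sim\mathcal N(0,C_t),\qquad U_0=\iota/\sqrt\phi,\qquad U_s=\frac{\iota f_b(Z_s)-\phi m_bZ_s}{\lim_n\nu_b},$$

and $\iota$ is an independent Bernoulli($\phi$) variable.

The choice of $m_b$ and $\nu_b$ gives $\mathbb EZ_rU_s=0$ and $\mathbb EU_s^2=1$. The $U_s$ are linearly independent, because on $\{\iota=1\}$ the variables $U_1,\dots,U_t$ are nonconstant functions of distinct coordinates of a nondegenerate Gaussian vector. So their Gram matrix $C_{t+1}$ is nonsingular, and so is the whole limiting Gram matrix.

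Let $\mathcal K=\operatorname{span}(x_0,\dots,x_{t-1},h_1,\dots,h_t)$. We can write

$$x_t=\sum_{s<t}\beta_sx_s+\sum_{s\le t}o_P(1)\,h_s+\omega y,\qquad y\perp\mathcal K,\quad\|y\|=\sqrt n . \tag{8}$$

The $\beta_s$ converge to the regression coefficients $\bar\beta_s$ of $U_t$ on $U_0,\dots,U_{t-1}$. The scalar $\omega$ converges to the $L^2$ norm $\bar\omega>0$ of the residual.

By nonsingularity, $\|y\|_*=O_P(1)$, and $\mathcal K+\mathbb Ry$ has an orthonormal basis whose vectors have $\|\cdot\|_*=O_P(n^{-1/2})$. Let $v'$ and $v''$ be the projections of $v$ onto $\mathcal K^\perp$ and $(\mathcal K+\mathbb Ry)^\perp$. Expanding in this basis gives

$$\|v-v'\|\le\|v-v''\|=O_P(L/\sqrt n),\qquad L\|v-v''\|_*=O_P(L^2/n). \tag{9}$$

*Step 2: the fresh direction.* We have $M^2=I+\kappa M$, where $\kappa=(1-2c_n)/\sqrt{c_n(1-c_n)}$. Thus $\mathcal K$ is invariant under $M$, and $My\perp\mathcal K$.

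Condition on $h_1,\dots,h_t$ and on the auxiliary variables used to construct $g_1,\dots,g_t$. The conditional law of $M$ is invariant under orthogonal maps that fix $v$ and $\mathcal K$ pointwise. For $t=0$ this is (P1). It passes from $t$ to $t+1$ because the maps that also fix $x_t$ act equivariantly on $h_{t+1}=Mx_t$. Conditioning on $h_{t+1}$ then preserves invariance under those maps that fix $h_{t+1}$ as well.

Write $y=\langle v,y\rangle v'/\|v'\|^2+y'$, with $y'\perp\mathcal K+\mathbb Rv$. By the invariance, we may treat the direction of $y'$ as uniform in that complement. Since $\operatorname{tr}M=0$ and $\|M\|=O(1)$, this gives $v'^TMy'=O_P(1)$ and $y'^TMy'=o_P(n)$. Now use (P2), (9), $\langle v,y\rangle=O_P(L)$ and $L\to\infty$. We obtain

$$y^TMy=o_P(n),\qquad \|My\|^2=n+o_P(n),\qquad \langle v'',My\rangle=\mu\langle v,y\rangle+o_P(L).$$

Let $\mathcal W=\mathcal K+\mathbb Ry+\mathbb Rv$. These estimates and (9) show that the component of $My$ in $\mathcal W$ is $\mu\langle v,y\rangle v+o_*$. The component in $\mathcal W^\perp$ has length $(1+o_P(1))\sqrt n$ and a conditionally uniform direction.

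Give that direction an independent chi-distributed length, and add an independent standard Gaussian vector $z_{\mathcal W}$ of $\mathcal W$. The result $z$ is $\mathcal N(0,I_n)$ and is independent of the conditioning variables. By (9) and the basis bound, $\|z_{\mathcal W}\|_*=O_P(n^{-1/2}+L^{-1})$. Therefore

$$My=\mu\langle v,y\rangle v+z+o_* . \tag{10}$$

*Step 3: conclusion.* Apply $M$ to (8). We have $Mx_s=h_{s+1}$, and $Mh_s=x_{s-1}+\kappa h_s$ has norm $\|\cdot\|_*=O_P(1)$. By (7) and (10),

$$h_{t+1}=\mu\langle v,x_t\rangle v+g_{t+1}+o_*,\qquad g_{t+1}=\sum_{s<t}\bar\beta_sg_{s+1}+\bar\omega z .$$

The rows of $[g_1,\dots,g_{t+1}]$ are i.i.d. $\mathcal N(0,C_{t+1})$, which completes the induction. ∎

### A.3 Screening

By passing to subsequences, we may assume that $L$ is bounded or that $L\to\infty$.

**Lemma 3.** *Suppose $L=o(\sqrt n)$ and $\mu^2(e/\phi-1)>1$. There is $\epsilon>0$ with the following property. For every fixed $\eta\in(0,1)$, with high probability there is $h\in\mathcal H$ whose $\lceil\eta n\rceil$ largest entries form a set $S$ with $\|v_S\|^2\ge\epsilon/2$.*

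*Proof.* First let $L$ be bounded. Lemma 1 gives $\max_j|P_{jj}-c_n-\Delta v_j^2|=o_P(1)$. The indices with $v_j\ge1/(2L)$ carry at least half of $\|v\|^2$. With high probability, their diagonal entries exceed those of all indices with $v_j<1/(4L)$. At most $16L^2$ indices have $v_j\ge1/(4L)$. So the diagonal of $P$ works for any $\epsilon\le1$.

Now let $L\to\infty$. For fixed $b$, put $H_t=\{j:\gamma_tLv_j>b/2\}$. For $0\le x\le b/2$,

$$F(x)\ge e^x\,\Phi(b-x-1)\ge e\,x\,\Phi(b/2-1).$$

Also $F\ge0$ everywhere. If $\gamma_t>0$ and $\|v_{H_t}\|^2\le\epsilon$, then (6) gives

$$\gamma_{t+1}\ge\gamma_t\cdot\frac\mu{\nu_b}\big[e\,\Phi(b/2-1)(1-\epsilon)-\phi_n\big].$$

As $n,b\to\infty$ and $\epsilon\to0$, the multiplier tends to $\mu\sqrt{e/\phi-1}>1$. Fix $\epsilon\in(0,1/2)$ such that it exceeds $1+\epsilon$ for all large $b$ and $n$.

The coordinates outside $H_t$ satisfy

$$\sum_{j\notin H_t}v_j^2\le\frac b{2\gamma_tL}\sum_jv_j=\frac b{2\gamma_t}.$$

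Since $\gamma_t$ grows geometrically while $\|v_{H_t}\|^2\le\epsilon$, the first $t$ with $\|v_{H_t}\|^2>\epsilon$ is bounded independently of $n$. At this time $\gamma_t\ge\gamma_1$.

Put $S_0=\{j:(h_t)_j>b/4\}$. By Lemma 2, $|S_0|/n\to1-\Phi(b/4)$ in probability. Every $j\in H_t\setminus S_0$ has $|(h_t)_j-\gamma_tLv_j|\ge\gamma_tLv_j/2$. Lemma 2 and Chebyshev's inequality then give

$$\sum_{j\in H_t\setminus S_0}v_j^2\le\frac2{\gamma_tL}\sum_{j\in H_t}v_j\big|(h_t)_j-\gamma_tLv_j\big|\le\frac2{\gamma_tL}\sum_{j\in H_t}v_j+o_P(1)\le\frac4b+o_P(1).$$

Choose a fixed integer $b$ so large that $4/b<\epsilon/2$ and $1-\Phi(b/4)<\eta$. Then $h_t\in\mathcal H$ for large $n$. With high probability its $\lceil\eta n\rceil$ largest entries include $S_0$, and $\|v_{S_0}\|^2\ge\epsilon/2$. ∎

### A.4 Completion of the Proof

Fix a small $\eta=2^{-i}$, and put $k=\lceil\eta n\rceil$ and $\delta=\operatorname{pen}(3\eta)$. By Lemma 1, with high probability $\|E_{TT}\|\le\delta$ for all $|T|\le2k$. Comparing quadratic forms, every set $T$ of size $k$ then satisfies

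$$\langle\operatorname{eig}(T),v\rangle^2\ge\|v_T\|^2-2\delta/\Delta. \tag{11}$$

Take $S$ from Lemma 3 and let $y=\operatorname{eig}(S)$. For small $\eta$, (11) gives $|\langle y,v\rangle|\ge\sqrt\epsilon/2$.

We have $(P-c_nI)y=\Delta\langle y,v\rangle v+Ey$, and $Ey$ has norm at most $\delta$ on any $k$ coordinates. Let $S^*$ index the $k$ largest entries of $v$, so that $\|v_{S^*}\|^2\ge1-L^2/k\to1$. Comparing the set $S'$ of Algorithm 1 with $S^*$ gives

$$\|v_{S'}\|\ge\|v_{S^*}\|-\frac{4\delta}{\Delta\sqrt\epsilon}.$$

By (11), the candidate $y'=\operatorname{eig}(S')$ satisfies $\langle y',v\rangle^2\ge1-C\delta-o(1)$, with $C$ independent of $\eta$. Its score is at least $c_n+\Delta\langle y',v\rangle^2-2\delta$.

By Lemma 1, the score of $\widehat v$ is at most $c_n+\Delta\langle\widehat v,v\rangle^2+o_P(1)$. Hence $\langle\widehat v,v\rangle^2\ge1-C'\delta-o_P(1)$. Letting $\eta\to0$ proves (a).

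For (b), observe that

$$2\langle\widetilde v,v\rangle\ge|\langle\widehat v,v\rangle|+\|v\|_1/\sqrt n .$$

If the expectation of the left side tended to zero along a subsequence, then $\|v\|_1=o(\sqrt n)$ along it, which contradicts (a). ∎

**Remark.** Suppose instead that we maximize $y^TPy-\operatorname{pen}(\|y\|_0/n)$ over all unit vectors. The same comparison of scores, with $y'=v_{S^*}/\|v_{S^*}\|$, shows that this exhaustive search is consistent for every $\lambda>0$.

### A.5 Proofs of the Corollaries

*Corollary 1.* Write $\widetilde X=\Sigma^{-1/2}X=\sqrt{\lambda_n}\,\widetilde uv^T+G$ with $\|\widetilde u\|=1$. Choose the sign of $\widehat v$ so that $\langle\widehat v,v\rangle\ge0$. Since $\|\widetilde X\|=O_P(1)$, Theorem 1 gives $\|\widetilde X(\widehat v-v)\|=o_P(1)$. So $\widetilde X\widehat v$ has component $\sqrt\lambda+o_P(1)$ along $\widetilde u$, and its orthogonal component has length $\sqrt c+o_P(1)$.

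Rotations of $\mathbb R^p$ that fix $\widetilde u$ preserve the law of $\widetilde X$ and leave $P$, hence $\widehat v$, unchanged. The orthogonal component therefore has a uniform direction. It can be written as $\kappa_2(z-\langle z,\widetilde u\rangle\widetilde u)/\sqrt n$, with $z$ standard Gaussian and $\kappa_2\to1$. Multiplying by $\Sigma^{1/2}$ gives (4).

Next, $\|X_i(I-vv^T)\|^2\sim\Sigma_{ii}\chi^2_{n-1}/n$ and $\|X_i\|\le\sqrt{\Sigma_{ii}}\,\|\widetilde X\|$. It follows that $\|X_i(I-\widehat v\widehat v^T)\|/\sqrt{\Sigma_{ii}}\to1$ in probability, uniformly in $i$. Each $(\Sigma^{1/2}z)_i/\sqrt{\Sigma_{ii}}$ is standard normal. Both selection claims now follow from (4) and the Gaussian tail bound, with a union bound over the null coordinates. ∎

*Corollary 2.* Properties (P1) and (P2) hold with $\tau=1$. For $\phi=1$, the condition $\mu^2(e-1)>1$ is $c<1-1/e$. ∎

## Appendix B. Proof of Theorem 2

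In this appendix we write $\tau$ for $\tau_1$ and put $N=n-p$. Note that $\rho A^2=\tau/\phi_n$, so $A^2\asymp1/\rho$. The assumption $\lambda_1<\lambda_{crit}$ is equivalent to

$$(1-c)\big(1-\tau^2+e\tau^2/\phi\big)<1. \tag{12}$$

Chernoff bounds give $\|a\|^2/n\to1$ in probability, and $\mathbb P(\mathcal G^c)\le e^{-c'n\rho}$ for some $c'>0$.

### B.1 The Instance Belongs to the Model

We have $Y=Y_0\Lambda^{1/2}$ with $Y_0$ standard Gaussian, so $\ker Y=\Lambda^{-1/2}\ker Y_0$. Hence $\ker Y$ is distributed as the span of $p$ independent centered Gaussian vectors with covariance

$$\Lambda^{-1}=I+\frac{aa^T}{s'n},\qquad s'=s-\frac{\|a\|^2}n .$$

Given $(\zeta,g)$, the variable $s'$ is uniform on a translate of $[\eta,2\eta]$ by $o_P(1)$. At a total variation cost of $o(1)$, we may therefore drop the conditioning on $\mathcal G$ and take $s'$ uniform on $[\eta,2\eta]$, independent of $(\zeta,g)$.

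The span is then the row space of

$$X=\frac{\xi a^T}{n\sqrt{s'}}+G,\qquad\xi\sim\mathcal N(0,I_p).$$

Given $(\zeta,\xi,s')$, this matrix follows (1) with

$$\theta uv^T=\frac{A\,\xi\zeta^T}{n\sqrt{s'}},\qquad \Sigma=I+\frac{B^2\xi\xi^T}{s'n}.$$

Its eigen-SNR is

$$\lambda_n=\frac{A^2\|\zeta\|^2}n\cdot\frac{\|\xi\|^2/n}{s'+B^2\|\xi\|^2/n}=\frac{\tau c}{s'+(1-\tau)c}+o_P(1).$$

This lies in $[\lambda_0,\lambda_1]$ with high probability, which proves (a).

For (b), assume $1\in J$ and $D\ge1$. By symmetry and the Cauchy–Schwarz inequality, it suffices to prove

$$|\mathbb E[\zeta_1f(Y)]|\le C\rho\,\big(\mathbb Ef(Y)^2\big)^{1/2} \tag{13}$$

for scalar polynomials $f$ of degree at most $D$. We prove this for each fixed $s$, with a uniform constant. Below, expectations of functions of $(\zeta,g)$ refer to their *unconditioned* law.

### B.2 A Dual Certificate

Let $t$ be an $N\times n$ matrix of formal variables, and put

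$$\mathcal E_a(t)=\exp\big(-\|ta\|^2/(2sn)\big).$$

We view a multi-index $\alpha\in\mathbb N^{N\times n}$ as a bipartite multigraph on rows and columns, with row degrees $d_i$ and column degrees $d'_j$. Let $\mathcal C$ consist of the empty graph and all connected multigraphs with at most $D$ edges that contain column 1. Define

$$\bar w_\alpha=2\cdot\mathbf 1_{\alpha\in\mathcal C}\,\frac{n^{-|\alpha|/2}}{\alpha!}\prod_i\mathbb EZ^{d_i}\cdot\mathbb E\Big[\zeta_1\prod_ja_j^{d'_j}\Big].$$

**Lemma 4.** *For large $n$, there are real polynomials $w_\zeta(t)$ of degree at most $D$ such that $\mathbb E[\zeta_1\mathcal E_a]$ and $\mathbb E[w_\zeta\mathcal E_a]$ agree through degree $D$. For every $\zeta$, the coefficient of $t^\alpha$ in $w_\zeta$ has magnitude at most $\bar w_\alpha$.*

*Proof.* We construct the polynomials for $\mathcal E_a^+=\exp(a^THa/2)$, where $H=t^Tt/(sn)$. Only even degrees occur. So the substitution $t\mapsto\sqrt{-1}\,t$, which turns $\mathcal E_a^+$ into $\mathcal E_a$, changes only the signs of coefficients.

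Let $S$ be the support of $\zeta$. Gaussian integration gives

$$\mathbb E_g\mathcal E_a^+=\det(I-B^2H)^{-1/2}\,\Psi(S),$$

where

$$\Psi(S)=\exp\big(\mathbf 1_S^TK\mathbf 1_S/2\big),\qquad K=A^2\sum_{\ell\ge1}B^{2\ell-2}H^\ell .$$

For $V\subseteq J$, define

$$\Psi^c(V)=\prod_{j\in V}e^{K_{jj}/2}\sum_{\Gamma}\ \prod_{\{j,l\}\in\Gamma}\big(e^{K_{jl}}-1\big),$$

where $\Gamma$ ranges over the connected simple graphs with vertex set $V$. All these series have nonnegative coefficients.

Expand each off-diagonal factor of $\Psi(S)$ as $1+(e^{K_{jl}}-1)$, and isolate the connected component of vertex 1. This gives

$$\zeta_1\Psi(S)=\sum_{1\in V\subseteq S}\Psi^c(V)\Psi(S\setminus V).$$

By independence of the $\zeta_j$,

$$\mathbb E\big[\mathbf 1_{V\subseteq S}\Psi(S\setminus V)\big]=\Big(\frac\rho{1-\rho}\Big)^{|V|}\,\mathbb E\big[\mathbf 1_{V\cap S=\emptyset}\Psi(S)\big].$$

Consequently,

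$$\mathbb E[\zeta_1\mathcal E_a^+]=\mathbb E[w_\zeta^+\mathcal E_a^+],\qquad\text{where}\quad w_\zeta^+=\sum_{1\in V\subseteq J\setminus S}\Big(\frac\rho{1-\rho}\Big)^{|V|}\Psi^c(V). \tag{14}$$

Each monomial of $K_{jl}$ is a walk from column $j$ to column $l$. So every monomial of $w_\zeta^+$ of degree at most $D$ belongs to $\mathcal C$.

Fix $\alpha\in\mathcal C$. The coefficient $[t^\alpha]w_\zeta^+$ is nonnegative and is largest at $\zeta=0$. It takes this largest value whenever $\zeta$ vanishes on column 1 and on the columns of $\alpha$. That event has probability at least $(1-\rho)^{D+1}\ge1/2$.

The series $\mathbb E_g\mathcal E_a^+$ has constant term 1 and nonnegative coefficients. So (14) implies

$$[t^\alpha]w_0^+\le2\,[t^\alpha]\,\mathbb E[\zeta_1\mathcal E_a^+].$$

Finally, $\mathcal E_a^+=\mathbb E_\xi\exp(\xi^Tta/\sqrt{sn})$ for $\xi\sim\mathcal N(0,I_N)$. Since $s\ge1$, the right side above is at most $\bar w_\alpha$. Truncating at degree $D$ completes the proof. ∎

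### B.3 The Size of the Certificate

**Lemma 5.** $\sum_\alpha\alpha!\,\bar w_\alpha^2\le C\rho^2$.

*Proof.* Fix a small $\epsilon>0$. We give a row of degree $d$ the weight

$$R_1=\epsilon/A^2,\qquad R_d=D^{d-2}\quad(d\ge2).$$

We give column 1 the weight $W_d(1)=4\rho^2A^{2d}$ for $d\ge0$. A column $j\ne1$ of degree $d\ge1$ gets the weight

$$W_d(j)=(\mathbf 1_{j\in J}+\epsilon)\rho^2A^{2d}+\mathbf 1_{d=2}\big(B^4+2B^2\rho A^2\mathbf 1_{j\in J}\big).$$

For $d\le D$ and large $n$, these weights dominate the corresponding squared moments. For rows, and for columns $j\neq 1$ of degree 1 or 2, this is a direct check. The other cases follow from

$$\mathbb E(A+BZ)^d\le A^de^{d^2/(2A^2)}=(1+o(1))A^d$$

and, for $d\ge3$, from $\mathbb EZ^d\le D^{(d-2)/2}=o(\rho A^d)$. Both bounds use $D^2\rho\to0$.

Let $\operatorname{wt}(\alpha)$ be $n^{-|\alpha|}$ times the product of the weights of the vertices of $\alpha$, always including column 1. Then $\alpha!\,\bar w_\alpha^2\le4\operatorname{wt}(\alpha)/\alpha!$.

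*Reduction to trees.* Write $\alpha=T+\alpha'$, where $T$ is a spanning tree. Raising the degree of an existing vertex by one multiplies its weight by at most $C_\epsilon A^2$. So each edge of $\alpha'$ multiplies $\operatorname{wt}$ by at most $C/(n\rho^2)$. There are at most $(D+1)^2$ possible positions for these edges, and $\alpha!\ge\alpha'!$. Hence

$$\sum_{\alpha\in\mathcal C}\frac{\operatorname{wt}(\alpha)}{\alpha!}\le\exp\Big(\frac{C(D+1)^2}{n\rho^2}\Big)\sum_T\operatorname{wt}(T),$$

where $T$ ranges over trees rooted at column 1. The exponential factor is bounded.

*The sum over trees.* A branch consists of a non-root vertex, its descendants, and the edge to its parent. Put

$$y=A^{-2},\qquad z=\bar zA^{-2},\qquad\bar z=1-\tau^2+e\tau^2(\phi_n+\epsilon)/\phi_n^2 .$$

We claim that the possible branches below a given column have total weight at most $y$, and that those below a given row have total weight at most $z$.

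We use induction on the height. Dropping the requirement that labels be distinct only increases the sums. The branches below a row therefore have total weight at most

$$\frac1n\sum_{j\ne1}\sum_{d\ge0}W_{d+1}(j)\frac{y^d}{d!}\le e(\phi_n+\epsilon)\rho^2A^2+(B^4+2B^2\tau)y=z .$$

The branches below a column have total weight at most

$$\frac Nn\sum_{d\ge0}R_{d+1}\frac{z^d}{d!}=(1-c_n)\Big(\frac\epsilon{A^2}+\frac{e^{Dz}-1}D\Big)=(1-c)\big(\epsilon+\bar z+o(1)\big)\,y .$$

By (12), this is at most $y$ when $\epsilon$ is small and $n$ is large. The claim follows. Summing over the branches at the root,

$$\sum_T\operatorname{wt}(T)\le\sum_{d\ge0}W_d(1)\frac{y^d}{d!}=4e\rho^2. \qquad∎$$

### B.4 Duality

For any $a$, define a linear functional on polynomials by

$$\mathcal L_af=\big[\mathcal E_a(\partial)\,e^{\frac12\sum_{ij}\partial_{ij}^2}f\big](0).$$

This is Wick's formula with row covariance $\Lambda$. On $\mathcal G$ it equals $\mathbb E[f(Y)\mid a]$. For $\deg f\le D$, Lemma 4 gives

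$$\mathbb E[\zeta_1\mathcal L_af]=\mathbb E\big[\mathcal L_a(w_\zeta(\partial)f)\big]. \tag{15}$$

*The contribution of $\mathcal G^c$.* Let $|f|$ be the sum of the absolute values of the coefficients of $f$. We use three crude bounds.

- Wick's formula gives $|\mathcal L_af|\le(D(1+\|a\|^2))^{D/2}|f|$ for every $a$.
- Lemma 5 gives $|w_\zeta(\partial)f|\le n^{CD}|f|$.
- On $\mathcal G$, the norm of $\Lambda^{-1}$ is bounded. Expanding $f$ in the orthonormal Hermite polynomials of $Y\Lambda^{-1/2}$ gives $|f|^2\le n^{CD}\,\mathbb E[f(Y)^2\mid a]$.

By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most

$$n^{CD}e^{-c'n\rho/2}\big(\mathbb Ef(Y)^2\big)^{1/2}$$

to each side of (15). The prefactor is $o(\rho)$, because $n\rho\ge\sqrt n$ and $D=o(n^{1/6})$.

*The contribution of $\mathcal G$.* Represent the degree-$d$ part of a polynomial $w$ by a symmetric tensor $w^{(d)}$, so that $\sum_\alpha\alpha!\,w_\alpha^2=\sum_dd!\,\|w^{(d)}\|^2$. On $\mathcal G$, the Hermite expansion reads

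$$\mathbb E[f(Y)^2\mid a]=\sum_d\frac1{d!}\big\langle\mathcal L_a\nabla^df,\ (I_N\otimes\Lambda)^{\otimes d}\mathcal L_a\nabla^df\big\rangle .$$

Also on $\mathcal G$,

$$I_N\otimes\Lambda^{-1}\preceq\Omega_a:=I_N\otimes\Big(I+\frac{2aa^T}{\eta n}\Big).$$

The Cauchy–Schwarz inequality therefore gives

$$\big|\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal L_a(w_\zeta(\partial)f)]\big|^2\le\mathbb Ef(Y)^2\cdot\sum_{d\le D}d!\ \mathbb E\big\langle w_\zeta^{(d)},\Omega_a^{\otimes d}w_\zeta^{(d)}\big\rangle . \tag{16}$$

Given $\zeta$, all mixed moments of $a$ are nonnegative, so $\mathbb E_g\Omega_a^{\otimes d}$ has nonnegative entries. We may thus replace $w_\zeta$ in (16) by its deterministic majorant $\bar w$. By Lemma 5, the sum in (16) is then at most $C\rho^2\max_{d\le D}\|\mathbb E\Omega_a^{\otimes d}\|$.

Let $a'$ be an independent copy of $a$. The squared Frobenius norm of $\mathbb E(aa^T)^{\otimes k}$ is $\mathbb E\langle a,a'\rangle^{2k}$. Expanding the tensor power gives

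$$\|\mathbb E\Omega_a^{\otimes d}\|\le\Big(1+\frac2{\eta n}\|\langle a,a'\rangle\|_{L^{2D}}\Big)^D .$$

The overlap $\langle\zeta,\zeta'\rangle$ is binomial with mean at most $n\rho^2$. Standard binomial and Gaussian moment bounds give

$$\|\langle a,a'\rangle\|_{L^{2D}}\le C\big(n\rho+D/\rho+\sqrt{Dn}\big)=o(n/D).$$

So $\|\mathbb E\Omega_a^{\otimes d}\|\le2$ for large $n$. Combining (15) and (16) and dividing by $\mathbb P(\mathcal G)$ proves (13). ∎

## Appendix C. Proof of Theorem 3

By passing to subsequences, we may assume $\lambda_n\to\lambda\in(\lambda_-,\infty)$.

Let the rows of $Q\in\mathbb R^{p\times n}$ be a uniformly random orthonormal basis of the row space of $X$. The new estimator returns $\mathcal A(TQ)$, where $T$ is the independent random triangular matrix defined next.

### C.1 An Almost Invariant Triangular Matrix

Put $T=U\mathbf D$, with the following independent entries.

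- $\mathbf D$ is diagonal, and each $\log\mathbf D_{ii}$ is uniform on $[0,n^2]$.
- $U$ is unit lower triangular, and $U_{ij}$ is uniform on $[-e^{(p-j)n^3},e^{(p-j)n^3}]$ for $i>j$.

Let $T_0$ be lower triangular with positive diagonal and with $\|T_0\|,\|T_0^{-1}\|\le n$. We claim that, uniformly in such $T_0$,

$$d_{TV}(TT_0,T)=o(1). \tag{17}$$

Factor $T_0=U_0\mathbf D_0$ in the same way. Then $TT_0=(UU')(\mathbf D\mathbf D_0)$, where $U'=\mathbf DU_0\mathbf D^{-1}$ has entries of magnitude at most $n^2e^{n^2}$.

Given $\mathbf D$, the map $U\mapsto UU'$ preserves Lebesgue measure. It moves each entry by at most a fraction $n^3e^{n^2-n^3}$ of its range. Each $\log\mathbf D_{ii}$ moves by at most a fraction $n^{-2}\log n$ of its range. Summing over the entries proves (17).

### C.2 A Comparison Instance

Define

$$q=\frac{c_n+\lambda_n}{1+\lambda_n},\qquad\omega=\frac q{c_n},\qquad r_i=1-\frac{\omega i}n,\qquad s_i=\frac{r_i^2}{\omega-1}\qquad(0\le i\le p).$$

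The numbers $r_i$, $s_i$ and $\omega-1$ are bounded away from $0$ and $\infty$. Direct calculation gives

$$\frac{n-i}{s_i+r_i}=\frac{n(\omega-1)}{\omega r_i},\qquad s_{i+1}-s_i=-\frac{2\omega r_i}{n(\omega-1)}+O(n^{-2}). \tag{18}$$

Let $X'=\xi v^T/\sqrt n+G$, with independent $\xi_i\sim\mathcal N(0,1/s_i)$. Given $\xi$ and $T$, the matrix $TX'$ follows (1). Its eigen-SNR is $\|\xi\|^2/n$, and

$$\frac{\|\xi\|^2}n=\int_0^{c_n}\frac{\omega-1}{(1-\omega x)^2}\,dx+o_P(1)=\frac{q-c_n}{1-q}+o_P(1)=\lambda+o_P(1).$$

So $\mathcal A(TX')$ succeeds with high probability.

Apply Gram–Schmidt to the rows to write $X'=T'Q'$. With high probability $\|T'\|,\|T'^{-1}\|\le n$. By (17), $\mathcal A(TQ')$ also succeeds with high probability.

### C.3 Contiguity

The laws of $Q$ and $Q'$ are both invariant under rotations of $\mathbb R^n$ that fix $v$. These rotations act transitively on the frames with a given value of $w=Qv$. So the two frames have the same conditional law given $w$. It remains to compare the law $\pi$ of $Qv$ with the law $\pi'$ of $Q'v$.

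Put $R_i=1-\sum_{l\le i}w_l^2$, and define

$$\mathcal T_K=\Big\{\max_{i\le p}|R_i-r_i|\le K/\sqrt n\Big\}.$$

*Both laws concentrate on $\mathcal T_K$.* Under $\pi$, the direction of $w$ is uniform and independent of $\|w\|^2$. By (5), $\|w\|^2=q+O_P(n^{-1/2})$. Writing the direction as a normalized Gaussian vector and applying Kolmogorov's maximal inequality gives $\max_i|R_i-r_i|=O_P(n^{-1/2})$.

Under $\pi'$, condition on the first $i-1$ rows of $Q'$. Row $i$ is then the direction of a Gaussian vector in dimension $n-i+1$ with covariance $I+v'v'^T/s_i$. Here $v'$ is the component of $v$ orthogonal to the earlier rows, so $\|v'\|^2=R_{i-1}$. Therefore $w_i^2$ has conditional variance $O(n^{-2})$ and conditional mean

$$\frac{R_{i-1}(1+R_{i-1}/s_i)}{n-i}+O(n^{-2})=\frac\omega n+O\Big(\frac{|R_{i-1}-r_{i-1}|}n+\frac1{n^2}\Big),$$

where we used (18). Doob's inequality and the discrete Gronwall lemma again give $\max_i|R_i-r_i|=O_P(n^{-1/2})$.

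*The densities are comparable on $\mathcal T_K$.* Take as reference measure the product of Lebesgue measure for $R_p$ and the uniform law for $w/\|w\|$. The set $\mathcal T_K$ has reference measure at most $2K/\sqrt n$.

The variable $\log\chi^2_{n-p}$ has density $O(\sqrt n)$. By (5), the density of $\pi$ on $\mathcal T_K$ is thus at most $C\sqrt n$.

The conditional density of row $i$ of $Q'$, relative to a uniform direction, is the angular Gaussian density

$$(1+R_{i-1}/s_i)^{(n-i)/2}\,(1+R_i/s_i)^{-(n-i+1)/2}.$$

For a uniform frame, $R_p$ is $\text{Beta}((n-p)/2,p/2)$ and is independent of the uniform direction $w/\|w\|$. So the log-density of $\pi'$ is a constant plus $\frac12\sum_{i\le p}F_i(R_i)$, where

$$F_i(R)=(n-i-1)\log(s_{i+1}+R)-(n-i+1)\log(s_i+R)\qquad(i<p),$$

$$F_p(R)=(n-p-2)\log R+(p-2)\log(1-R)-(n-p+1)\log(s_p+R).$$

For $i<p$, (18) gives $F_i'(r_i)=O(1/n)$, and $F_i''=O(1)$ near $r_i$. Using also $r_p=1-q$, it gives $F_p'(r_p)=O(1)$, and $F_p''=O(n)$ near $r_p$.

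The log-density of $\pi'$ thus varies by $O(1+K^2)$ on $\mathcal T_K$. For large $K$ we have $\pi'(\mathcal T_K)\ge1/2$. So the density of $\pi'$ is at least $c_K\sqrt n$ throughout $\mathcal T_K$, for some $c_K>0$.

We conclude that

$$\mathbb P\big(\mathcal A(TQ)\text{ fails}\big)\le\pi(\mathcal T_K^c)+C_K\,\mathbb P\big(\mathcal A(TQ')\text{ fails}\big).$$

Letting $n\to\infty$ and then $K\to\infty$ completes the proof. ∎
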